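# Online Markov Decision Processes with an Unknown Strategic Adversary: The Exact Price of Last-Round Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Markov Decision Processes (OMDPs) in which a no-regret adversary chooses the losses, and the agent knows neither the adversary's loss vectors nor a Nash equilibrium (NE). The existing algorithm for last-round convergence in this setting takes an NE as input. We first show that this input is unnecessary. One algorithm drives the duality gap of the current strategies to $(1+o(1))/\ln t$, uniformly over games, against Follow the Regularized Leader with any bounded strongly convex regularizer and standard step sizes. Its own exploitability obeys the same bound against every adversary with $O(\sqrt t)$ regret. We then prove that this rate is minimax optimal, including the constant 1. We also determine the exact trade-off with regret: for $0<\alpha\le 1/2$, policy regret $\tilde O(T^{1-\alpha})$ is compatible with a worst-case last-round gap of $\alpha+o(1)$, and with no smaller constant. Finally, we show that the obstacle is the adversary's memory. Against forgetful adversaries, such as projected gradient ascent, the gap can be made $O(t^{-1/8})$.

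## 1 Introduction

An agent in a multi-agent system faces losses produced by other learners. OMDPs (Even-Dar, Kakade, and Mansour 2009) model sequential decisions under changing losses. Dinh et al. (2023a) introduced the version in which the losses come from a *strategic adversary*, one that runs a no-external-regret algorithm.

They set the agent two goals: sublinear policy regret, and convergence of the strategies actually played to an NE. They showed that MDP-Expert (MDP-E) has $O(\sqrt T)$ policy regret without knowledge of the game, but their convergence guarantee for it concerns time averages. Their second algorithm, LRC-OMDP, converges in the last round, but it plays a precomputed NE in every other round. This leaves open whether an agent that must *learn* the game can reach both goals, and at what cost. Results on self-play do not answer this, because they prescribe the algorithms of both players.

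The difficulty is that the adversary's regret bound certifies only the agent's running average. A policy far from the past averages may have a weakness that the adversary has had no reason to show. Yet the agent must depart from its average in order to improve it, and it cannot restart the adversary.

In this paper we quantify this tension exactly. An agent that accepts exploitability $\alpha_t$ in round $t$ can bring the exploitability of its average down to about $\exp(-\sum_t\alpha_t/t)$, and in the worst case no lower. Time is measured in units of a parameter $N$ such that the adversary's regret is at most $\sqrt{Nt}$. For Multiplicative Weights Update (MWU), $N$ is polylogarithmic in the size of the game.

We make three contributions:

- We give an algorithm, *MDP-Anchored Response* (MDP-AR), that needs no knowledge of the loss vectors. It has sublinear policy regret and last-round exploitability $(1+o(1))/\ln(t/N)$ against every strategic adversary. Against Follow the Regularized Leader (FTRL), the same bound holds for the duality gap of both players' current strategies.
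- We prove matching lower bounds for all randomized agents. The optimal uniform rate is $1/\ln(t/N)$, and policy regret $\tilde O(T^{1-\alpha})$ costs exactly $\alpha$ in the last round. In particular, every algorithm with $\tilde O(\sqrt T)$ policy regret, including MDP-E, is $(1/2-o(1))$-exploitable in a late round of some game.
- We show that polynomial rates return against adversaries, such as projected gradient ascent, that also have low regret on every interval.

## 2 Related Work

**Table 1: Last-round guarantees under full-information feedback.**

| | Players controlled | Knowledge of the payoffs | Guarantee |
|---|---|---|---|
| Dinh et al. (2021; 2023a) | one | an exact NE | convergence against MWU and related rules |
| Cai et al. (2025), $n$ actions | both | none | gap $O(\ln n/t)$ |
| This paper | one | none | gap $(1+o(1))/\ln(t/N)$, which is optimal |

The closest works are Dinh et al. (2021) for matrix games and Dinh et al. (2023a) for OMDPs. Both mix a known NE with a best response, and our algorithm replaces that NE by the agent's own average. Dinh et al. (2023b) exploit the slow movement of an FTRL opponent to obtain sublinear dynamic regret in an unknown game. Their last-round theorem is for self-play.

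Regularized learning typically cycles or diverges in self-play (Mertikopoulos, Papadimitriou, and Piliouras 2018; Bailey and Piliouras 2018). Polynomial last-round rates are known when both players follow a prescribed algorithm, also under bandit feedback (Cai et al. 2025; Fiegel et al. 2025; Hait et al. 2026). Cai et al. (2024) proved that a class of non-forgetful optimistic algorithms has no uniform last-round rate in self-play. Our lower bounds also come from the opponent's memory, but they apply to every algorithm of the agent. Müller et al. (2025) and Cheng, Sun, and Feng (2026) reconcile low regret with safety or convergence when the safe strategy or the game is given.

Several of our ingredients have precedents.

- Mixing one's own average with a best response appears in anticipatory fictitious play (Shamma and Arslan 2005; Heinrich and Silver 2016).
- Optimizing over stationary distributions follows Dick, György, and Szepesvári (2014).
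- Our responsiveness condition is a discrete form of positive correlation (Sandholm 2010). It is related to passivity (Fox and Shamma 2013; Abdelraouf, Piliouras, and Shamma 2025).
- Our potential is in the spirit of the Lyapunov function for best-response dynamics (Hofbauer and Sorin 2006).
- The lower bounds combine a resisting-oracle argument (Nemirovski and Yudin 1983) with the fact that mean-based learners ignore trailing actions (Braverman et al. 2018).

To our knowledge, the rate $1/\ln t$ and the trade-off with regret are new.

## 3 Problem Formulations & Preliminaries

We use the model of Dinh et al. (2023a). The state set $S$ and action set $A$ are finite, and the transition kernel is known. Let $P(\pi)$ be the transition matrix of a policy $\pi$.

**Assumption 1 (Mixing time).** There is $\tau>0$ such that $\|(\nu-\nu')P(\pi)\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1$ for all policies $\pi$ and state distributions $\nu,\nu'$.

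The stationary state-action distributions $d_\pi$ form a polytope $\mathcal D$. To *play* $d\in\mathcal D$ is to use the policy $\pi(a|s)\propto d(s,a)$, chosen arbitrarily at states of zero mass.

The adversary has loss vectors $\ell^1,\dots,\ell^L\in[0,1]^{S\times A}$, with convex hull $\Delta_L$. **These vectors are unknown to the agent.** In round $t$ the agent plays $d_t$, the adversary chooses $\ell_t\in\Delta_L$ as a function of $d_1,\dots,d_{t-1}$, and the agent then observes $\ell_t$. A single state gives a repeated matrix game.

The policy regret (Arora, Dekel, and Tewari 2012) is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(X_t,A_t)-\min_\pi\mathbb E\sum_{t=1}^T\ell^\pi_t(X^\pi_t,A^\pi_t),$$
where the superscript $\pi$ refers to the run in which the agent always uses $\pi$.

Put $f(d)=\max_{\ell\in\Delta_L}\langle\ell,d\rangle$ and $g(\ell)=\min_{d\in\mathcal D}\langle\ell,d\rangle$. The value of the game is $v=\min f=\max g$. The exploitability and the duality gap are
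$$\mathrm{ex}(d)=f(d)-v,\qquad \mathrm{Gap}(d,\ell)=f(d)-g(\ell)\ge\mathrm{ex}(d).$$
The gap vanishes exactly at an NE.

Let $\Gamma=\max\{1,\ln(|S||A|)\}$. The agent is given an integer $N\ge\max\{2,\Gamma\}$, and we write $\rho_t=\sqrt{N/t}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Assumption 2 (Strategic adversary).** For every play of the agent and every $t$,
$$\max_{\ell\in\Delta_L}\sum_{s=1}^t\langle\ell-\ell_s,d_s\rangle\le\sqrt{Nt}.$$

With $z_t=\frac1t\sum_{s\le t}d_s$ and $q_t=\frac1t\sum_{s\le t}\langle\ell_s,d_s\rangle$, this says
$$f(z_t)\le q_t+\rho_t.\tag{1}$$

A regret bound allows the adversary to play arbitrarily in a sparse set of rounds. Convergence of its own strategy therefore needs a further property. We require that it move towards strategies that did well in the last round.

**Definition 1 (Responsive adversary).** The adversary is *responsive* if, for every play of the agent, there are numbers $\xi_t\in[0,\rho_t]$ with
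$$\langle\ell_{t+1}-\ell_t,d_t\rangle\ge\frac{\Gamma}{\rho_t}\|\ell_{t+1}-\ell_t\|_\infty^2+\xi_{t+1}-\xi_t.\tag{2}$$

**Definition 2 (Forgetful adversary).** The adversary is *forgetful* if its regret on every interval $[s,t]$ is at most $\sqrt{Nt}$.

Write $\ell_t=\sum_iy_t(i)\ell^i$ with $y_t$ in the simplex, and let $G_t(i)=\langle\ell^i,d_t\rangle$.

**Lemma 1.** Let $\psi$ be 1-strongly convex for $\|\cdot\|_1$ on the simplex. Let $\beta>0$ and $\sqrt N\ge\beta D+\Gamma/\beta$.

(a) If $0\le\psi\le D$, then FTRL, $y_t=\arg\max_y\{\langle y,\sum_{s<t}G_s\rangle-\beta\sqrt t\,\psi(y)\}$, is strategic and responsive.

(b) If the Bregman divergence $B_\psi$ is at most $D$, then mirror ascent, $y_{t+1}=\arg\max_y\{\langle y,G_t\rangle-\beta\sqrt t\,B_\psi(y,y_t)\}$, is forgetful and responsive.

(The proof is in Appendix A.1.)

For example, MWU with $y_t\propto\exp(\sqrt{\ln L/t}\,\sum_{s<t}G_s)$ is covered with $N=O(\Gamma^2\ln L)$.

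## 4 Last-Round Convergence without Knowing the NE

Let $H(u)\in[0,\Gamma]$ be the entropy of $u\in\mathcal D$, and put $\lambda_t=8\rho_t/\Gamma$. Given a feedback vector $\hat\ell_t$, the agent mixes its average with a smoothed best response:
$$u_t=\arg\min_{u\in\mathcal D}\{\langle\hat\ell_t,u\rangle-\lambda_tH(u)\},\qquad d_t=(1-\alpha_t)z_{t-1}+\alpha_tu_t.\tag{3}$$
Condition (2) involves only observed quantities, so the agent can test it. While the test passes, the feedback is the latest loss. After a failure, $u_t$ follows FTRL.

> **Algorithm 1: MDP-Anchored Response (MDP-AR)**
>
> **Input:** $N$ and a schedule $(\alpha_t)_{t\ge N}$.
>
> Play any fixed policy in rounds $1,\dots,N$. Set $\xi_N=\rho_N$ and $t^*=\infty$.
>
> **For** $t=N+1,N+2,\dots$
>
> 1. Set $\hat\ell_t=\ell_{t-1}$ if $t\le t^*$, and $\hat\ell_t=\frac1t\sum_{t^*<s<t}\ell_s$ otherwise.
> 2. Play $d_t$ from (3), observe $\ell_t$, and update $z_t$.
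> 3. If $t^*=\infty$, set
> $$\xi_t=\min\Big\{\rho_t,\ \xi_{t-1}+\langle\ell_t-\ell_{t-1},d_{t-1}\rangle-\tfrac{\Gamma}{\rho_{t-1}}\|\ell_t-\ell_{t-1}\|_\infty^2\Big\},$$
> and set $t^*=t$ if $\xi_t<0$.

A single potential controls both players. We state this for general averaging weights, which Section 6 uses. Algorithm 1 corresponds to $\gamma_t=1/t$ and $r_t=\rho_t$.

**Lemma 2.** Let $\gamma_t,\alpha_t\in(0,\frac12]$ satisfy $(1-\gamma_t/2)\alpha_t\le\alpha_{t+1}\le\alpha_t$ for $t>N$. Starting from $z_N\in\mathcal D$ and $q_N\in[0,1]$, define
$$z_t=(1-\gamma_t)z_{t-1}+\gamma_td_t,\qquad q_t=(1-\gamma_t)q_{t-1}+\gamma_t\langle\ell_t,d_t\rangle.$$
Let the agent play (3) with $\hat\ell_t=\ell_{t-1}$ for $N<t\le n$, and let $\xi_t\in[0,\rho_t]$ for $N\le t\le n$. Suppose that, for $N\le t<n$, inequality (2) holds and $f(z_t)\le q_t+r_t$, where $r_t\ge\rho_t$. Define
$$\Psi_t=\frac{q_{t-1}-\langle\ell_t,d_t\rangle+\xi_t}{\alpha_t}+\lambda_tH(u_t)+\frac4{\lambda_t}\|\ell_t-\ell_{t-1}\|_\infty^2.$$
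Then $\Psi_{N+1}\le7/\alpha_{N+1}$. For $N<t\le n$,
$$\langle\ell_t,u_t\rangle\le g(\ell_t)+12\rho_{t-1},\qquad \mathrm{Gap}(z_{t-1},\ell_t)\le\Psi_t+\frac{3r_{t-1}}{\alpha_t}.\tag{4}$$
For $N<t<n$,
$$\Psi_{t+1}\le(1-\gamma_t\alpha_t)\Psi_t+\frac{6\gamma_tr_t}{\alpha_t}-\frac{\lambda_t}4\|u_{t+1}-u_t\|_1^2.\tag{5}$$

(The proof is in Appendix A.2.)

Call a schedule *admissible* if $\alpha_t\in(0,\frac12]$ for $t\ge N$ and $(1-\frac1{2t})\alpha_{t-1}\le\alpha_t\le\alpha_{t-1}$ for $t>N$. Define
$$\delta_N=\frac1{\alpha_N},\qquad\delta_t=\Big(1-\frac{\alpha_t}t\Big)\delta_{t-1}+\frac{\rho_t}{t\alpha_t}.$$

**Theorem 1.** Let the agent run MDP-AR with an admissible schedule, and let $t,T>N$.

(i) Against every strategic adversary,
$$\mathrm{ex}(z_t)=O(\delta_t),\qquad\mathrm{ex}(d_t)\le\alpha_t+O(\delta_t),\qquad R_T\le O\big((1+\tau)T\delta_T\big).$$

(ii) If the adversary is also responsive, then
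$$\mathrm{Gap}(d_t,\ell_t)\le\alpha_t+O(\delta_t),\qquad\sum_{s=1}^T\big(\langle\ell_s,d_s\rangle-g(\ell_s)\big)=O(T\delta_T).$$

(The proof is in Appendix A.3.)

**Corollary 1.** Against every responsive strategic adversary, MDP-AR has the following guarantees.

(a) With $w_t=4+\ln(t/N)$ and $\alpha_t=\frac1{w_t}+\frac1{w_t\ln w_t}$,
$$\mathrm{Gap}(d_t,\ell_t)\le\frac1{w_t}+O\Big(\frac1{w_t\ln w_t}\Big),\qquad R_T\le O\Big(\frac{(1+\tau)T}{w_T\ln w_T}\Big).$$

(b) With a constant $\alpha_t=\alpha\in(0,\frac12]$,
$$\mathrm{Gap}(d_t,\ell_t)\le\alpha+O\Big(\frac1\alpha\Big(\frac Nt\Big)^{\alpha}\ln\frac{et}N\Big),\qquad R_T\le O\Big(\frac{1+\tau}\alpha N^\alpha T^{1-\alpha}\ln\frac{eT}N\Big).$$

Against an arbitrary strategic adversary, the same bounds hold with $\mathrm{ex}(d_t)$ in place of the gap.

(The proof is in Appendix A.4.)

**Remark 1.** The sum in Theorem 1(ii) is observable, so the usual safeguard applies. The agent can switch to plain FTRL on $\mathcal D$ the first time the sum exceeds its bound. Its external regret on stationary distributions is then $O(T\delta_T)$ for every loss sequence, and it never switches against a responsive strategic adversary.

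## 5 Lower Bounds against a Strategic Adversary

We now show that both parts of Corollary 1 are optimal. The hard instances have one state, and the adversary runs *lazy gradient ascent*:
$$y_t=\mathrm{Proj}\Big(\frac\eta{\sqrt t}\sum_{s<t}G_s-c\Big).\tag{6}$$
Here Proj is Euclidean projection onto the simplex and $c\ge0$ is a fixed vector of offsets. This is FTRL with $\psi(y)=L(\frac12\|y\|_2^2+\langle c,y\rangle)$ and $\beta=1/(\eta L)$. By Lemma 1 it is strategic and responsive whenever
$$\sqrt N\ge(\|c\|_\infty+\tfrac12)/\eta+\Gamma\eta L.\tag{7}$$

**Theorem 2.** Let $T\ge3N$ and $b=\lceil\ln(T/N)\rceil$, and suppose $N\ge40b^7$. Take any randomized agent, which may know $N$, $T$ and the adversary's update rule. There are a single-state game with $|A|=b^{b^2}$ and $L<2b^2$, and a responsive strategic adversary of the form (6), such that
$$\sum_{t=N+1}^T\frac{\mathbb E\,\mathrm{ex}(d_t)}t\ \ge\ \ln\frac1{\mathbb E\,\mathrm{ex}(z_T)+N/T}-9.\tag{8}$$

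(The proof is in Appendix B.1.)

The game hides a chain of action sets $B_1\supset B_2\supset\cdots$. The adversary reveals nothing about $B_{j+1}$ until the agent's average puts mass $1/b$ on $B_j$. Until then, nearly all the mass placed on $B_j$ falls outside $B_{j+1}$, where a hidden loss vector punishes it. Each link of the chain adds about $1/b$ to each side of (8).

Call $\varepsilon:(1,\infty)\to[0,1]$ *achievable* if, for every $N$, some agent guarantees $\mathbb E\,\mathrm{Gap}(d_t,\ell_t)\le\varepsilon(t/N)$ for all $t>N$. The guarantee must hold in every OMDP with $\Gamma\le N$ and against every responsive strategic adversary.

**Theorem 3 (The optimal rate and the optimal trade-off).**

(a) The minimum of $\limsup_{s\to\infty}\varepsilon(s)\ln s$ over achievable $\varepsilon$ equals 1.

(b) Let $\alpha\in(0,\frac12]$. Suppose an agent guarantees $R_T\le\mathrm{poly}(N,\ln T)\,T^{1-\alpha}$ against responsive strategic adversaries in single-state games. Then for every large $T$ there are such an instance, with $N=O(\ln^7T)$, and a round $t\in[e^{\sqrt{\ln T}},T]$ at which
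$$\mathbb E\,\mathrm{ex}(d_t)\ge\alpha-o(1).$$
MDP-AR attains this regret with gap at most $\alpha+o(1)$ as $t/N\to\infty$.

*Proof.* Corollary 1 gives both upper bounds.

(a) Suppose $\varepsilon$ is achievable and $\varepsilon(s)\le a/\ln s$ for all large $s$, where $a<1$. For a large integer $K$, apply Theorem 2 with $N=40\lceil\ln K\rceil^7$ and $T=KN$. The left side of (8) is at most $a\ln\ln K$ plus a constant independent of $K$.

By convexity, splitting the rounds at $\sqrt KN$,
$$\mathbb E\,\mathrm{ex}(z_T)\le\frac1T\sum_{t\le T}\mathbb E\,\mathrm{ex}(d_t)\le\frac1{\sqrt K}+\frac2{\ln K}.$$
So the right side of (8) is at least $\ln\ln K-O(1)$. This is a contradiction for large $K$.

(b) Apply Theorem 2 with $N=40\lceil\ln T\rceil^7$. A fixed minimax policy has expected loss at most $v$ in every round. Hence $R_T\ge T(\mathbb Eq_T-v)$, and (1) gives
$$\mathbb E\,\mathrm{ex}(z_T)\le R_T/T+\rho_T\le T^{-\alpha+o(1)}.$$
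The left side of (8) is therefore at least $(\alpha-o(1))\ln T$. Rounds before $e^{\sqrt{\ln T}}$ contribute at most $\sqrt{\ln T}$, and the weights $1/t$ of the other rounds sum to at most $\ln T$. ∎

**Remark 2.** Inequality (8), with 10 in place of 9, also holds against standard MWU that samples a pure loss vector from $y_t\propto\exp(\sqrt{\ln L/t}\,\sum_{s<t}G_s)$. In this version $\ln L=\Theta(N)$. (The proof is in Appendix B.2.)

The games in Theorem 2 grow with the horizon. One might therefore hope for a polynomial rate at the cost of a large factor depending on the size of the game. The next theorem excludes this.

**Theorem 4.** Consider single-state games with $|A|=2n$ and $L=3$. Let the adversary be (6) with $\eta=1$ and $c=(0,2,4)$, so that (7) holds with $N=O(\Gamma^2)$. Suppose a randomized agent guarantees $\mathbb E\,\mathrm{ex}(d_t)\le\epsilon_t$ in all these games, where $\epsilon_t\to0$. Then
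$$\sum_{t>T}\frac{\sqrt{\epsilon_t}}t\ge\frac{T^{-1/n}}{16}\qquad\text{for all }T\ge4.$$
In particular, $\epsilon_t\le Ct^{-a}$ forces $a\le4/|A|$. No guarantee $F(|A|,L,N)\,t^{-a}$ with an absolute constant $a>0$ is possible, whatever the function $F$.

(The proof is in Appendix B.3.)

## 6 Adversaries with Other Kinds of Memory

The lower bounds use an adversary that weights its whole history equally. For other adversaries, the agent can adapt the weights in its average. In this section the agent plays a fixed policy for $N$ rounds. It then plays (3) with $\hat\ell_t=\ell_{t-1}$ and the weighted average $z_t$ of Lemma 2.

**Theorem 5.**

(a) Against every responsive forgetful adversary, the choice $\alpha_t=\frac12(N/t)^{1/8}$ and $\gamma_t=1/(2t\alpha_t)$ gives
$$\mathrm{Gap}(d_t,\ell_t)=O\big((N/t)^{1/8}\big).$$

(b) Let the adversary run the incremental MWU considered by Dinh et al. (2023a), $y_{t+1}\propto y_t\exp(\mu_tG_t)$, from the uniform distribution and with $\mu_t=\mu/\sqrt t$. Suppose $N\ge\max\{e^8,\mu^2\Gamma^2\}$. The choice $\alpha_t=4/\ln t$ and $\gamma_t=t^{-1/2}/\sum_{s\le t}s^{-1/2}$ gives
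$$\mathrm{Gap}(d_t,\ell_t)\le C/\ln t,$$
where $C$ depends only on $\mu$, $L$ and $N$.

(The proof is in Appendix C.)

## 7 Conclusion

A single agent can bring play against an FTRL adversary to the set of Nash equilibria without knowing the game, while keeping sublinear policy regret. The best uniform rate is $(1+o(1))/\ln(t/N)$. On the optimal frontier, the regret exponent and the worst-case last-round gap sum to one.

Our results assume known transitions and full-information feedback. The lower bounds concern guarantees that are uniform over payoffs, so they do not exclude faster rates with payoff-dependent constants. They also do not cover the special case of an MWU adversary whose mixed loss vector is observed with infinite precision. The optimal exponent against forgetful adversaries remains open.

## Appendix A: Last-Round Convergence without Knowing the NE

We use the following standard facts (Orabona 2019, chapters on mirror descent and FTRL). Negative entropy is 1-strongly convex for $\|\cdot\|_1$. Suppose the payoff vectors have sup-norm at most 1, $\psi$ is 1-strongly convex for $\|\cdot\|_1$, and $\beta_t>0$ is non-decreasing. If $\psi$ has range at most $D$, then FTRL with regularizer $\beta_t\psi$ has regret at most
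$$\beta_tD+\sum_{s\le t}\frac1{2\beta_s}\tag{9}$$
after round $t$. If $B_\psi\le D$, then mirror ascent with steps $1/\beta_t$ satisfies the same bound on every interval ending at $t$.

### A.1 Proof of Lemma 1

With $\beta_t=\beta\sqrt t$, the bound (9) is at most $(\beta D+1/\beta)\sqrt t\le\sqrt{Nt}$. This proves the regret claims.

For responsiveness, note that
$$\langle\ell_{t+1}-\ell_t,d_t\rangle=\langle y_{t+1}-y_t,G_t\rangle,\qquad\|\ell_{t+1}-\ell_t\|_\infty\le\|y_{t+1}-y_t\|_1,\qquad\beta_t\ge\Gamma/\rho_t.$$

For FTRL, add the strong concavity inequalities at the maximizers $y_t$ and $y_{t+1}$:
$$\langle y_{t+1}-y_t,G_t\rangle\ge\beta_t\|y_{t+1}-y_t\|_1^2+(\beta_{t+1}-\beta_t)\big(\psi(y_{t+1})-\psi(y_t)\big).$$
The increments $\beta_{t+1}-\beta_t$ decrease, and $\psi\ge0$. So (2) holds with $\xi_t=(\beta_{t+1}-\beta_t)\psi(y_t)$, which is at most $\beta D/(2\sqrt t)\le\rho_t$.

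For mirror ascent, first-order optimality gives
$$\langle y_{t+1}-y_t,G_t\rangle\ge\beta_t\langle\nabla\psi(y_{t+1})-\nabla\psi(y_t),y_{t+1}-y_t\rangle\ge\beta_t\|y_{t+1}-y_t\|_1^2.$$
So (2) holds with $\xi_t=0$. This step needs only $\sqrt N\ge\Gamma/\beta$, and no bound on $B_\psi$. ∎

### A.2 Proof of Lemma 2

Write $x_t=\|\ell_{t+1}-\ell_t\|_\infty$ and $W_t=(q_{t-1}-\langle\ell_t,d_t\rangle)/\alpha_t$. From (2) we have $\Gamma x_t^2/\rho_t\le x_t+\rho_t$. Hence $x_t\le2\rho_t$. Since $\rho_N=1$, also $4x_N^2/\lambda_{N+1}\le\Gamma x_N^2\le2$. Therefore
$$\Psi_{N+1}\le2/\alpha_{N+1}+8+2\le7/\alpha_{N+1}.$$

**Proof of (4).** Optimality of $u_t$ and $H\ge0$ give $\langle\ell_{t-1},u_t\rangle\le g(\ell_{t-1})+\lambda_tH(u_t)$. Replacing $\ell_{t-1}$ by $\ell_t$ costs at most $2x_{t-1}$, so
$$\langle\ell_t,u_t\rangle\le g(\ell_t)+\lambda_tH(u_t)+4\rho_{t-1}.$$
As $\lambda_tH\le8\rho_t$, the first claim follows. Next,
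$$W_t=\frac{q_{t-1}-(1-\alpha_t)\langle\ell_t,z_{t-1}\rangle}{\alpha_t}-\langle\ell_t,u_t\rangle\ge f(z_{t-1})-\frac{r_{t-1}}{\alpha_t}-\langle\ell_t,u_t\rangle.$$
Combine the two displays with $\Psi_t\ge W_t+\lambda_tH(u_t)$ and $4\rho_{t-1}\le2r_{t-1}/\alpha_t$. This gives the second claim.

**Proof of (5).** Put
$$\omega=\gamma_t\alpha_t,\qquad\kappa=\frac{1-\omega}{\alpha_t(1-\gamma_t)},\qquad\Delta=u_{t+1}-u_t.$$
We have $\alpha_{t+1}(1-\omega)\ge\alpha_t(1-\gamma_t/2)^2\ge\alpha_t(1-\gamma_t)$, so $\kappa\ge1/\alpha_{t+1}\ge1$. Also $\kappa=(1-\omega)/\alpha_t+\gamma_t\kappa$. Hence
$$0\le\kappa-\frac1{\alpha_{t+1}}\le\kappa-\frac{1-\omega}{\alpha_t}=\gamma_t\kappa\le\frac{2\gamma_t}{\alpha_t}.\tag{10}$$

The update rules give $u_t-z_t=(1-\omega)(u_t-z_{t-1})=\kappa(d_t-z_t)$. Consequently
$$\frac{d_{t+1}}{\alpha_{t+1}}=\kappa d_t-\Big(\kappa-\frac1{\alpha_{t+1}}\Big)z_t+\Delta.$$
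They also give $\kappa(q_t-\langle\ell_t,d_t\rangle)=(1-\omega)W_t$. Substituting both relations yields the identity
$$W_{t+1}=(1-\omega)W_t-\kappa\langle\ell_{t+1}-\ell_t,d_t\rangle+\Big(\kappa-\frac1{\alpha_{t+1}}\Big)\big(\langle\ell_{t+1},z_t\rangle-q_t\big)-\langle\ell_{t+1},\Delta\rangle.$$

We bound the last three terms. By (2), (10) and $\Gamma/\rho_t=8/\lambda_t$, the first is at most
$$-\frac8{\lambda_t}x_t^2-\frac{\xi_{t+1}}{\alpha_{t+1}}+(1-\omega)\frac{\xi_t}{\alpha_t}+\frac{2\gamma_tr_t}{\alpha_t}.$$

By $f(z_t)\le q_t+r_t$ and (10), the second is at most $2\gamma_tr_t/\alpha_t$.

For the third, strong convexity at the minimizer $u_t$ gives
$$-\langle\ell_{t-1},\Delta\rangle\le\lambda_tH(u_t)-\lambda_tH(u_{t+1})-\frac{\lambda_t}2\|\Delta\|_1^2.$$
Replacing $\ell_{t-1}$ by $\ell_{t+1}$ costs at most
$$(x_{t-1}+x_t)\|\Delta\|_1\le\frac{\lambda_t}4\|\Delta\|_1^2+\frac2{\lambda_t}(x_{t-1}^2+x_t^2).$$

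Add these bounds and use
$$\lambda_t\ge\lambda_{t+1},\qquad\frac6{\lambda_t}\ge\frac4{\lambda_{t+1}},\qquad2\le4(1-\omega),\qquad\omega\lambda_tH(u_t)\le8\gamma_t\alpha_t\rho_t\le\frac{2\gamma_tr_t}{\alpha_t}.$$
The result is (5). ∎

### A.3 Proof of Theorem 1

**Step 1: properties of $\delta_t$.** Clearly $\delta_{t-1}\le2\delta_t$. We also have $\delta_t\ge\rho_t/\alpha_t$. This holds at $t=N$, and by induction and admissibility
$$\delta_t\ge\Big[\Big(1-\frac1{2t}\Big)^2+\frac1t\Big]\frac{\rho_t}{\alpha_t}\ge\frac{\rho_t}{\alpha_t}.$$
Finally, $t\delta_t-(t-1)\delta_{t-1}\ge\delta_{t-1}/2$. So $t\delta_t$ increases, and
$$N\le\sqrt{NT}\le T\delta_T,\qquad\sum_{t=N}^T\delta_t\le3T\delta_T.\tag{11}$$

**Step 2: the rounds before $t^*$, and part (ii).** By (1) and the test in Algorithm 1, Lemma 2 applies for every $n$ with $N<n<t^*$. We have $\Psi_{N+1}\le14\delta_N$, so (5) gives $\Psi_t\le14\delta_{t-1}$ by induction. Together with (4) and $3\rho_{t-1}/\alpha_t\le6\delta_{t-1}$, this shows
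$$|\Psi_t|\le14\delta_{t-1},\qquad\mathrm{Gap}(z_{t-1},\ell_t)\le20\delta_{t-1}\qquad(N<t<t^*).\tag{12}$$

Suppose the adversary is responsive. By induction, the numbers $\xi_t$ computed by the algorithm are at least those in Definition 1. Hence $t^*=\infty$.

Convexity gives $f(d_t)\le f(z_{t-1})+\alpha_t$, which proves the gap bound. By (3) and (4),
$$\langle\ell_t,d_t\rangle-g(\ell_t)\le\mathrm{Gap}(z_{t-1},\ell_t)+12\rho_{t-1}=O(\delta_t).$$
Summing with (11) proves (ii).

**Step 3: exploitability against any strategic adversary.** Let $V_t=\sum_{s=N+1}^t(\langle\ell_s,u_s\rangle-v)$.

- Rounds $s<t^*$ contribute at most $24\sqrt{Nt}$ in total, by (4) and $g\le v$.
- Round $t^*$ contributes at most 1.
- After $t^*$, the sequence $u_s$ is FTRL with $\beta_s=s\lambda_s=8\sqrt{Ns}/\Gamma$. Since $\Gamma\le N$, we have $1/\beta_s\le\rho_s/8$. A minimax strategy loses at most $v$ in each round, so by (9) these rounds contribute at most $9\sqrt{Nt}$.

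Thus $Q_t:=34\sqrt{Nt}-V_t\ge0$, and $V_t-V_{t-1}\le Q_{t-1}-Q_t+34\rho_t$.

Put $\omega_t=\alpha_t/t$. By (1), $\langle\ell_t,z_{t-1}\rangle\le q_{t-1}+\rho_{t-1}$. Therefore
$$q_t-v\le(1-\omega_t)(q_{t-1}-v)+\frac{\rho_{t-1}}t+\omega_t(V_t-V_{t-1}).$$
Since $1/\omega_t\ge1/\omega_{t-1}+1$, we have $\omega_t\le(1-\omega_t)\omega_{t-1}$. So $F_t=q_t-v+\omega_tQ_t$ satisfies
$$F_t\le(1-\omega_t)F_{t-1}+O(\rho_t/t),\qquad F_N\le18.$$
Comparison with the recursion for $\delta_t$ gives $q_t-v\le F_t\le O(\delta_t)$. Then (1) gives $\mathrm{ex}(z_t)=O(\delta_t)$, and convexity gives $\mathrm{ex}(d_t)\le\alpha_t+O(\delta_t)$.

**Step 4: total movement.** We show that $\sum_{t<T}\|d_{t+1}-d_t\|_1=O(T\delta_T)$. For $t>N$, write $\Delta_t=u_{t+1}-u_t$. Then
$$d_{t+1}-d_t=\alpha_{t+1}\Delta_t+(1-\alpha_{t+1})(z_t-z_{t-1})+(\alpha_{t+1}-\alpha_t)(u_t-z_{t-1}),$$
whose norm is at most $\|\Delta_t\|_1+2/t\le\|\Delta_t\|_1+2\rho_t$.

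For $N<t\le t^*-2$, the inequalities (5) and (12) give
$$\|\Delta_t\|_1\le\frac{t\lambda_t}4\|\Delta_t\|_1^2+\frac1{t\lambda_t}\le(t-1)\Psi_t-t\Psi_{t+1}+O(\delta_t).$$
By (11) and (12), these terms sum to $O(T\delta_T)$.

For $t>t^*$, the point $u_t$ minimizes $\langle\theta_t,u\rangle-H(u)$, where $\theta_t=\beta_t^{-1}\sum_{t^*<s<t}\ell_s$. Strong convexity gives
$$\|\Delta_t\|_1\le\|\theta_{t+1}-\theta_t\|_\infty\le\max\big\{\beta_{t+1}^{-1},\ t(\beta_t^{-1}-\beta_{t+1}^{-1})\big\}\le\rho_t.$$

Each of the indices $N$, $t^*-1$ and $t^*$ contributes at most 2, and there is no movement before $N$. The claim follows from (11).

**Step 5: policy regret.** The sequences $d_t$ and $\ell_t$ do not depend on the sampled trajectory. Let $\nu_t$ be the law of $X_t$, and let $\bar\nu_t$ be the state marginal of $d_t$. The expected loss in round $t$ differs from $\langle\ell_t,d_t\rangle$ by at most $\|\nu_t-\bar\nu_t\|_1$. By Assumption 1,
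$$\|\nu_{t+1}-\bar\nu_{t+1}\|_1\le e^{-1/\tau}\|\nu_t-\bar\nu_t\|_1+\|d_{t+1}-d_t\|_1.$$
The total difference is thus at most $(1+\tau)(2+\sum_{t<T}\|d_{t+1}-d_t\|_1)$. By Steps 3 and 4, the agent's expected loss is at most $Tv+O((1+\tau)T\delta_T)$.

For a fixed policy $\pi$, the same estimate and Assumption 2 show that the expected loss is at least $Tf(d_\pi)-\sqrt{NT}-2(1+\tau)$. Since $f(d_\pi)\ge v$, part (i) follows. ∎

### A.4 Proof of Corollary 1

Unrolling the recursion gives
$$\delta_t=\frac{\Pi_{N,t}}{\alpha_N}+\sum_{s=N+1}^t\frac{\Pi_{s,t}\,\rho_s}{s\alpha_s},\qquad\Pi_{s,t}=\prod_{i=s+1}^t\Big(1-\frac{\alpha_i}i\Big).$$

(a) Let $a(w)=\frac1w+\frac1{w\ln w}$. For $w\ge4$ we have $a(w)\le\frac12$ and
$$0\le-(\ln a)'(w)=\frac1w+\frac1{w\ln w\,(1+\ln w)}\le\frac13.$$
Hence $\alpha_t/\alpha_{t-1}\ge1-\frac1{3(t-1)}\ge1-\frac1{2t}$ for $t\ge3$, and the schedule is admissible.

Since $a$ is the derivative of $\ln(w\ln w)$, comparison with an integral gives $\Pi_{s,t}\le e\,w_s\ln w_s/(w_t\ln w_t)$. Moreover $1/\alpha_s\le w_s$, $w_s^3\rho_s=O((N/s)^{1/4})$, and $\sum_{s>N}(N/s)^{1/4}/s\le4$. Therefore $\delta_t=O(1/(w_t\ln w_t))$.

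(b) Here $\Pi_{s,t}\le2(s/t)^\alpha$ and $\rho_s\le(N/s)^\alpha$. So $\delta_t\le\frac2\alpha(N/t)^\alpha\ln(et/N)$.

Both parts now follow from Theorem 1. ∎

## Appendix B: Lower Bounds against a Strategic Adversary

Call the coordinates of the vector projected in (6) the *scores*. The projection subtracts a common threshold from the scores and takes positive parts. No weight exceeds 1, so the threshold is at least the largest score minus 1. This gives the following fact.

**Fact.** Loss vectors whose scores are at least 1 below some other score receive weight zero. Deleting them does not change the other weights.

Throughout, we regard the agent as a deterministic function of its observations and a random seed. The seed includes the randomness used to sample its actions.

### B.1 Proof of Theorem 2

**Step 1: the instance.** Put $\theta=1/b$, $k=b^2$ and $t_0=\lfloor N/9\rfloor$. Then $t_0\ge N/10\ge4b^7$.

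Let $A=\{1,\dots,b\}^k$, and draw $\sigma$ uniformly from $A$, independently of the seed. Let $B_j$ be the set of actions that agree with $\sigma$ in their first $j$ letters. The loss vectors are
$$p_j(a)=\theta+(1-\theta)^j\,\mathbf 1[a\notin B_j]\quad(1\le j\le k),\qquad h_j(a)=\mathbf 1[a\in B_{j-1}\setminus B_j]\quad(2\le j\le k).$$
All entries lie in $[0,1]$. We say that $p_j$ and $h_j$ have *level* $j$. They depend only on $\sigma_1,\dots,\sigma_j$. The value of the game is $\theta$, because $p_1\ge\theta$ and action $\sigma$ never loses more than $\theta$.

The adversary is (6) with $\eta=k/\sqrt{t_0}$. The offset is 0 for $p_1$ and $k+j$ for vectors of level $j\ge2$. As $\Gamma=k\ln b\le N$, the right side of (7) is at most
$$\tfrac52\sqrt{t_0}+2b^7/\sqrt{t_0}\le3\sqrt{t_0}\le\sqrt N.$$
So the adversary is strategic and responsive.

**Step 2: what the agent knows.** For $1\le j<k$, let $t_j$ be the first $t\in[t_0,T]$ with $z_t(B_j)>\theta$, or $T$ if there is none. Then $t_0\le t_1\le\dots\le t_{k-1}$.

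*Claim.* The time $t_j$ and the plays $d_1,\dots,d_{t_j}$ are functions of the seed and $\sigma_1,\dots,\sigma_j$.

For $t\le t_0$, the score of $p_1$ is nonnegative. Every other score is at most $\eta\sqrt t-(k+2)\le-2$. So $\ell_t=p_1$.

For $t_0<t\le t_j$ we have $z_{t-1}(B_j)\le\theta$. For every $i>j$ it follows that
$$\langle p_j,z_{t-1}\rangle\ge\theta+(1-\theta)^{j+1}\ge\langle p_i,z_{t-1}\rangle,\qquad\langle p_j,z_{t-1}\rangle\ge\theta\ge\langle h_i,z_{t-1}\rangle.$$
The offsets of $p_i$ and $h_i$ exceed that of $p_j$ by at least 1. By the Fact, $\ell_t$ is computed from the vectors of level at most $j$ alone.

By induction on $t$, two values of $\sigma$ with the same first $j$ letters produce the same run up to $t_j$, and the same $t_j$. This proves the claim.

**Step 3: the cost of passing the levels.** Let $M_j=z_{t_j}(B_j)$. For $2\le j<k$, let
$$Y_j=\sum_{t_{j-1}<t\le t_j}\frac{d_t(B_j)}t.$$
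Since $z_t(B_j)-z_{t-1}(B_j)\le d_t(B_j)/t$, we have $Y_j\ge M_j-z_{t_{j-1}}(B_j)$. By the claim, averaging over $\sigma_j$ gives $\mathbb Ez_{t_{j-1}}(B_j)=\theta\,\mathbb EM_{j-1}$. Hence
$$\sum_{j=2}^{k-1}\mathbb EY_j\ge(1-\theta)\sum_{j=1}^{k-1}\mathbb EM_j-1.$$

The vector $h_{j+1}$ shows that $f(d_t)\ge d_t(B_j\setminus B_{j+1})$. By the claim, averaging over $\sigma_{j+1}$ gives
$$\mathbb E\sum_{t_{j-1}<t\le t_j}\frac{f(d_t)}t\ge(1-\theta)\,\mathbb EY_j.$$

Let $J$ be the largest $j\le k-1$ such that $M_1,\dots,M_j$ all exceed $\theta$, with $J=0$ if $M_1\le\theta$. Then $\sum_jM_j\ge\theta J$ and $\theta^2J\le1$. The intervals $(t_{j-1},t_j]$ are disjoint, so
$$\mathbb E\sum_{t_0<t\le T}\frac{f(d_t)}t\ge(1-\theta)^2\,\theta\,\mathbb EJ-1\ge\theta\,\mathbb EJ-3.$$

The rounds $t_0<t\le N$ contribute at most $\ln10<3$. Also $\mathrm{ex}=f-\theta$ and $\theta\sum_{N<t\le T}1/t\le1$. Therefore
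$$\mathbb E\sum_{t=N+1}^T\frac{\mathrm{ex}(d_t)}t\ge\theta\,\mathbb EJ-7.\tag{13}$$

**Step 4: the cost of stopping early.** If $J<k-1$, then $t_{J+1}=T$ and $z_T(B_{J+1})\le\theta$. The vector $p_{J+1}$ then gives $\mathrm{ex}(z_T)\ge(1-\theta)^{J+2}$. If $J=k-1$, then $(1-\theta)^{J+2}\le e^{-b}\le N/T$.

In both cases $Z:=-\ln(\mathrm{ex}(z_T)+N/T)$ satisfies $Z\le(J+2)\theta/(1-\theta)$. Since also $Z\le b$, we get $\theta J\ge Z-2$. With (13),
$$\mathbb E\Big[\sum_{t=N+1}^T\frac{\mathrm{ex}(d_t)}t-Z\Big]\ge-9.\tag{14}$$
So (14) holds for some fixed $\sigma$, with the expectation taken over the seed. Jensen's inequality gives $\mathbb EZ\ge-\ln(\mathbb E\,\mathrm{ex}(z_T)+N/T)$, and (8) follows. ∎

### B.2 Proof of Remark 2

Let $\Lambda=\lceil e^{2t_0/k}\rceil$. In the game above, replace each vector of offset $c_i$ by $\Lambda^{2k-c_i}$ copies. Then $\Lambda^{2k}\le L\le\Lambda^{2k+2}$. So $\ln L=\Theta(N)$ and $\sqrt{t_0\ln L}\le(k+1)\ln\Lambda$.

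For $t\le t_0$, the copies of any vector other than $p_1$ therefore have total MWU probability at most $1/\Lambda$. For $t_0<t\le t_j$, the inequalities in Step 2 give the same bound for any vector of level above $j$.

Consider a modified adversary that conditions its draw in round $t$ on level at most $j$, where $j$ is the least index in $\{1,\dots,k-1\}$ with $t\le t_j$. It does not condition if there is no such index. Include its randomness in the seed. The claim in Step 2 holds by construction. Steps 3 and 4 use nothing else about the adversary, so (14) holds.

The original and modified runs can be coupled so that they differ with probability at most
$$2kT/\Lambda\le20b^2t_0\,e^{b-2t_0/b^2}\le1/(2b+1),$$
where we used $t_0\ge4b^7$. The random variable in (14) lies in $[-b,b+1]$, so its expectation changes by at most 1. ∎

### B.3 Proof of Theorem 4

Put $\kappa=\frac12T^{-1/n}$ and $\zeta=1/(2T)\le\frac18$.

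**Step 1: an unexplored action.** Run the agent for $T$ rounds against the constant loss vector $\frac12$. Suppose $z_s(i)>1-\kappa$ and $z_t(j)>1-\kappa$, where $i\ne j$ and $s\le t$. Then
$$s(1-\kappa)<sz_s(i)\le tz_t(i)<t\kappa,$$
so $t/s>T^{1/n}$. Hence at most $n$ of the $2n$ actions reach average mass above $1-\kappa$ by round $T$. Fix an action $i$ that fails to do so with probability at least $\frac12$.

**Step 2: the games.** For $m\in[0,1]$, let $\mathcal G_m$ have the loss vectors
$$\ell^1\equiv\tfrac12,\qquad\ell^2(a)=\tfrac12+\zeta\,\mathbf 1[a\ne i],\qquad\ell^3(a)=\ell^2(a)+\tfrac14\big(\mathbf 1[a=i]-m\big).$$
With $x=d(i)$ we have $f(d)=\frac12+\zeta(1-x)+\frac14(x-m)_+$. So $\mathrm{ex}(d)\ge\frac18(x-m)_+$ in $\mathcal G_m$, and $\mathrm{ex}(d)=\zeta(1-x)$ in $\mathcal G_1$.

Consider the run in $\mathcal G_1$. Write $x_t=d_t(i)$ and $M_t=\max_{s\le t}z_s(i)$. By the Fact, $\ell^3$ is never used, and $\ell^2$ is not used in the first $T$ rounds. Step 1 gives $\mathbb EM_T\le1-\kappa/2$. On the other hand, $\epsilon_t\to0$ implies $\mathbb Ex_t\to1$, and hence $\mathbb EM_t\to1$.

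**Step 3: the agent must move slowly.** Use the same seed in all the games. On the event $M_{t-1}\le m$, the Fact and induction show that the run in $\mathcal G_m$ agrees with the run in $\mathcal G_1$ through $d_t$. Thus
$$\epsilon_t\ge\tfrac18\,\mathbb E\big[(x_t-m)_+\mathbf 1[M_{t-1}\le m]\big]\qquad\text{for every }m\in[0,1].$$
Integrating over $m$ gives $\mathbb E(x_t-M_{t-1})_+^2\le16\epsilon_t$. Since $M_t-M_{t-1}\le(x_t-M_{t-1})_+/t$,
$$\frac\kappa2\le\sum_{t>T}\mathbb E(M_t-M_{t-1})\le4\sum_{t>T}\frac{\sqrt{\epsilon_t}}t.$$
This is the stated inequality. If $\epsilon_t\le Ct^{-a}$ with $a>0$, the sum is at most $(2\sqrt C/a)\,T^{-a/2}$. Letting $T\to\infty$ gives $a\le2/n$. ∎

## Appendix C: Adversaries with Other Kinds of Memory

### Proof of Theorem 5

In both parts we verify the hypotheses of Lemma 2 together with
$$\alpha_{t+1}\ge(1-\gamma_t\alpha_t/2)\,\alpha_t,\qquad r_t\le K\alpha_t^3\qquad(t\ge N),\tag{15}$$
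for some constant $K$.

These conditions suffice. Put $K'=\max\{12K,\,7/\alpha_{N+1}^2\}$, so that $\Psi_{N+1}\le K'\alpha_{N+1}$. If $\Psi_t\le K'\alpha_t$, then (5) gives
$$\Psi_{t+1}\le K'\alpha_t(1-\gamma_t\alpha_t/2)\le K'\alpha_{t+1}.$$
By (4) and convexity, $\mathrm{Gap}(d_t,\ell_t)=O(K'\alpha_t)$.

(a) Define $z_t$ and $q_t$ from round 1, taking $\gamma_t=1/t$ for $t\le N$. For $t\ge N$ we have $1/\gamma_t=N^{1/8}t^{7/8}\ge2$. Thus $1/\gamma_t\le1/\gamma_{t-1}+1$ for all $t\ge2$.

It follows that the weight $\gamma_s\prod_{i=s+1}^t(1-\gamma_i)$ of round $s$ in $z_t$ is non-decreasing in $s$. So, for each fixed comparator, the adversary's weighted regret is a nonnegative combination of its regrets on the intervals $[s,t]$. The coefficients sum to $\gamma_t$. We may therefore take
$$r_t=\gamma_t\sqrt{Nt}=(N/t)^{3/8}=8\alpha_t^3\ge\rho_t.$$
Also $\alpha_{t+1}/\alpha_t\ge1-\frac1{8t}$, while $\gamma_t\alpha_t/2=\frac1{4t}$. So (15) holds with $K=8$, and $K'=O(1)$.

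(b) This adversary is entropic mirror ascent with $\beta=1/\mu$. It is responsive by the last step of Appendix A.1. Define $z_t$ and $q_t$ from round 1 with the stated $\gamma_t$. They are then averages with weights proportional to $\mu_s$.

For any $y$ in the simplex, Hoeffding's lemma gives
$$\mu_s\langle y-y_s,G_s\rangle\le\mathrm{KL}(y\|y_s)-\mathrm{KL}(y\|y_{s+1})+\mu_s^2/8.$$
Summing over $s\le t$, we may take
$$r_t=\rho_t+\frac{\ln L+\sum_{s\le t}\mu_s^2}{\sum_{s\le t}\mu_s}.$$
This is of order $t^{-1/2}\ln t$, so $r_t\le K\alpha_t^3$ for some $K$ depending only on $\mu$, $L$ and $N$. Finally, $\frac1{2t}\le\gamma_t\le\frac1t$ and $\alpha_t\le\frac12$ for $t\ge N$, and
$$\frac{\alpha_{t+1}}{\alpha_t}\ge1-\frac1{t\ln t}\ge1-\frac{\gamma_t\alpha_t}2.$$
So (15) holds. ∎
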